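# The Memorization Transition of the Bias Potential Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model trained on a finite sample first approaches its target and later reproduces its training set. We determine when and how this happens for the bias potential model in dimension $d$, trained by the full nonlinear gradient flow on $d^{\ell-1}\log d\ll n\ll d^\ell$ samples. Memorization is a discontinuous phase transition at time $\tau_c nd$, with an explicit constant $\tau_c$. Before it, generated points are asymptotically orthogonal to all training points. After it, almost every generated point is a noisy copy of one of them, and the noise level solves a scalar equation. Generalization ends much earlier, at time $\sqrt{nd^\ell}$, so the test error diverges long before anything is copied. Ridge regularization has the same threshold, but there the fraction of copies grows continuously.

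## 1 Introduction

An expressive distribution-learning model is trained towards a useless optimum, the empirical distribution. Its success must therefore be explained by the training trajectory. Yang and E [20] made this precise for the bias potential model. They proved a dimension-independent bound on the test error under early stopping, and showed that as $t\to\infty$ the model memorizes its $n$ samples or diverges.

Their bound is informative for $t\ll\sqrt n$, and their memorization result concerns $t=\infty$. Three questions about the time in between remain.

1. When does memorization begin?
2. What does the model generate as it memorizes? Copies could appear one by one, or all at once.
3. Is memorization the reason why the test error rises?

We answer these questions on the sphere, for $d^{\ell-1}\log d\ll n\ll d^\ell$ with any integer $\ell\ge2$. Training has three regimes.

- **Generalization.** Once the target is learned, the test error stays small for $t\ll\sqrt{nd^\ell}$.
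- **Overfitting without copying.** For $t\gg\sqrt{nd^\ell}$ the test error diverges. Yet until time $\tau_cnd$, a generated point has vanishing cosine similarity to every training point.
- **Memorization.** At time $\tau_c nd$ the fraction of noisy copies jumps from 0 to 1. If the kernel of the model is $\sum_kc_k(x\cdot y)^k$, then
$$\tau_c=\min_{0<u<1}\frac{-\frac12\log(1-u^2)}{\sum_{k>\ell}c_ku^k}.$$

The main result, Theorem 3.3, also identifies the generated distribution and the test error after the transition. The log-density then varies on the scale $d$, so the flow cannot be linearized.

Section 2 sets up the model and Section 3 states the results. The proofs are collected in Section 4, and Section 5 discusses what remains open.

**Notation.** $\mathbb S$ is the unit sphere of $\mathbb R^d$ and $P$ is its uniform distribution. We write $\nu f=\int f\,d\nu$, $\|\cdot\|_p$ for the $L^p(P)$ norm, $|\cdot|$ for the Euclidean norm and $W_2$ for the Wasserstein metric. Limits are taken as $d\to\infty$, and $a\ll b$ means $a/b\to0$. Constants $c,C$ do not depend on $d$. The symbols $O_{\mathbb P},o_{\mathbb P}$ denote orders in probability.

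### 1.1 Related works

- **Energy-based models.** The model comes from [18], and its early-stopping theory from [20, 19]. Catania et al. [7] analyze overfitting in training time for Gaussian and pairwise energies, which lack the high-degree terms that cause copying here.

- **Memorization time.** For diffusion models, Bonnaire et al. [4] and Favero et al. [8] found a memorization time proportional to $n$. The closest theory is that of Latourelle-Vigeant et al. [11] and Urfin et al. [17], on kernel score matching, whose training flow is linear. The first obtains exact risk curves for $n\asymp d$, separates overfitting from memorization, and identifies the generated law in a range of times before copying. The second computes spectral time scales for polynomial $n$. Both allow anisotropic data when $n\asymp d$, which we do not. Neither gives a sharp training time at which generated points become copies. The collapse transition of [3] occurs in sampling time, for the exact empirical score.

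- **Kernels in high dimension.** Our sample regime, and the splitting of a kernel by degree, follow Ghorbani et al. [9].

- **Associative memories.** The potential that emerges from training is that of a dense associative memory [10]. Such potentials have long been studied with prescribed weights (see [5]), and Pham et al. [14] relate them to generative models. Lemma 4.2 is a free energy bound of this classical type. Here the weights are produced by training and have to be identified.

## 2 Bias Potential Model

### 2.1 Distribution representation and training objective

It is convenient to work with $U=-V$, the negative of the potential in [20]. The model distribution is
$$Q_U=\frac{e^UP}{Pe^U}.$$
Let $x_1,\dots,x_n$ be i.i.d. samples from a target $Q_*$ on $\mathbb S$, with empirical distribution $Q_*^{(n)}$. The objective is the convex function
$$L(U)=\log Pe^U-Q_*^{(n)}U .$$

### 2.2 Function representation

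We use the random feature model
$$U(x)=\mathbb E_{(w,b)\sim N(0,I_{d+1})}\big[a(w,b)\,\sigma(w\cdot x+b)\big].$$
These functions form a reproducing kernel Hilbert space $\mathcal H$ with kernel $\kappa(x\cdot y)$, where $\kappa$ does not depend on $d$. The norm and inner product of $\mathcal H$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Let $\phi(x)\in\mathcal H$ be the function $y\mapsto\kappa(x\cdot y)$, so that $\nu U=\langle\nu\phi,U\rangle$.

The sphere and Gaussian weights replace the cube and $l^1$-bounded weights of [20]. This makes exact constants available.

### 2.3 Training rule

Gradient flow on $a$, started at zero, is gradient flow in $\mathcal H$:
$$U_0=0,\qquad \dot U_t=v_t:=-\nabla L(U_t)=(Q_*^{(n)}-Q_t)\phi,\qquad Q_t:=Q_{U_t}.$$
The flow exists for all time because $\nabla L$ is Lipschitz, and $\|v_t\|$ is nonincreasing because $L$ is convex.

The following assumption is in force throughout.

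**Assumption 2.1.**

1. $\kappa(u)=\sum_{k\ge0}c_ku^k$, with all $c_k>0$ and $\kappa(1)=1$.
2. $d^{\ell-1}\log d\ll n\ll d^\ell$ for a fixed integer $\ell\geq2$.
3. $KL(Q_*\|P)=o(d)$.

The first condition holds for ReLU, where
$$\kappa(u)=\tfrac1\pi\Big(\sqrt{1-s^2}+s(\pi-\arccos s)\Big),\qquad s=\tfrac{1+u}2 .$$
The second covers $n\asymp d^\alpha$ for every non-integer $\alpha>1$. The third holds for $Q_*=Q_{U_*}$ whenever $\|U_*\|=o(d)$, and it also allows targets outside the model.

## 3 Training Dynamics

### 3.1 Generalization ability

We first locate the end of the early-stopping interval. Put $T=\sqrt{nd^\ell}$, and note that
$$n\ll T\ll d^\ell\ll nd.$$

**Theorem 3.1 (Overfitting time).** Suppose that $Q_*=Q_{U_*}$ with $\|U_*\|^2=O(n)$, and that $\chi^2(Q_*\|P)+KL(P\|Q_*)=O(1)$.

1. If $0<t=O(T)$, then
$$KL(Q_*\|Q_t)=O_{\mathbb P}\Big(\frac{\|U_*\|^2}{t}+\frac{d^{\ell-1}}n+\frac{t^2}{T^2}\Big).$$
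2. If $T\ll t=O(nd)$, then $KL(Q_*\|Q_t)\to\infty$ in probability.

For example, let $U_*$ be a fixed nonconstant polynomial of degree $r<\ell$ in finitely many coordinates of $\sqrt d\,x$, either affine or bounded above. This target stays at positive total variation distance from $P$, and $\|U_*\|^2=O(d^r)$. The test error then vanishes throughout $d^r\ll t\ll T$.

### 3.2 Memorization

Define
$$\kappa_>(u)=\sum_{k>\ell}c_ku^k,\qquad I(u)=-\tfrac12\log(1-u^2),\qquad \tau_c=\min_{0<u<1}\frac{I(u)}{\kappa_>(u)}.$$
The ratio diverges at both endpoints. Let $q_c\in(0,1)$ be its largest minimizer.

In the rescaled time $\tau=t/(nd)$, training is described by a measurable function $q:[0,\infty)\to[0,1)$ such that, for all $\tau$,
$$q(\tau)\in\operatorname*{argmax}_{0\le u<1}\big(g_\tau(u)-I(u)\big),\qquad g_\tau(u)=\int_0^\tau\big[\kappa_>(u)-\kappa_>(u\,q(s))\big]ds. \tag{1}$$
Denote the maximum by $\Phi(\tau)$.

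**Proposition 3.2 (Limit dynamics).** Equation (1) has a solution. It is nondecreasing, and it is unique apart from its values at its at most countably many jumps. Moreover:

- $q(\tau)=\Phi(\tau)=0$ for $\tau<\tau_c$;
- $q(\tau)\ge q_c$ and $\Phi(\tau)>0$ for $\tau>\tau_c$;
- $q(\tau_c+)=q_c$, and $q(\tau)\to1$ as $\tau\to\infty$.

Given the samples, let $Q^{[q]}$ be the law of the noisy copy
$$q\,x_J+\sqrt{1-q^2}\,\xi,$$
where $J$ is uniform on $\{1,\dots,n\}$ and $\xi\sim P$ is independent of $J$.

**Theorem 3.3 (Memorization transition).** Let $t/(nd)\to\tau\in[0,\infty)$, where $\tau$ is a continuity point of $q$. Let $Y\sim Q_t$ be a generated point. Then, in probability,
$$W_2\big(Q_t,\,Q^{[q(\tau)]}\big)\to0,\qquad \max_{i\le n}\,x_i\cdot Y\to q(\tau).$$
The test error satisfies
$$\frac1d\,\mathbb E\,KL(Q_*\|Q_t)\to\Phi(\tau).$$

Thus the trained model turns into a kernel density estimator, with asymptotically equal weights on the samples and a bandwidth that shrinks according to (1). The limit does not depend on the target. For ReLU and $\ell=2$, numerical evaluation gives $\tau_c\approx113$ and $q_c\approx0.84$. In this case the similarity to the nearest sample jumps from $0$ to about $0.84$.

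Two mechanisms produce this result.

1. **Energy against entropy.** The degrees above $\ell$ dig a well $-d\,g_\tau(x_i\cdot x)$ in the potential around each sample. Reaching similarity $u$ costs entropy $d\,I(u)$. The wells stay empty until they are deep enough to pay this cost.

2. **Low degrees are free.** The degrees up to $\ell$ are fitted on much shorter time scales. They do not affect (1), because their empirical moments can be reproduced at entropy cost $o(d)$.

The second point is delicate. There are about $d^\ell\gg n$ such moments, so the polynomial "density" that matches them is far from nonnegative. The next lemma supplies a true distribution. Here $\Pi_k$ is the projection onto spherical harmonics of degree $k$.

**Lemma 3.4 (Moment matching).** Let $z_1,\dots,z_n$ be i.i.d. from $P$, and let $\beta_1,\dots,\beta_\ell$ be real numbers bounded uniformly in $d$. There is a probability measure $\pi$ on $\mathbb S$, depending on the $z_i$, such that
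$$\mathbb E\pi=P,\qquad \mathbb E\,KL(\pi\|P)\le Cd^\ell/n,$$
and for every $h\in L^2(P)$,
$$\mathbb E\Big|\pi h-Ph-\frac1n\sum_{i=1}^n\sum_{k=1}^\ell\beta_k\Pi_kh(z_i)\Big|^2\le C\,\frac{d^{\ell-1}}{n^2}\,\|h\|_2^2 .$$

### 3.3 Regularization

For least squares, stopping at time $t$ behaves much like a ridge penalty of strength $1/t$ [1]. Here the two have the same threshold but different transitions. For simplicity we take the uniform target.

**Proposition 3.5.** Let $Q_*=P$ and $t=\tau nd$ with $\tau>0$. Let $\widehat U$ minimize $L(U)+\|U\|^2/(2t)$, and let $Y\sim Q_{\widehat U}$. Then $\max_ix_i\cdot Y$ converges in law to the unique minimizer $\mu^\tau$ of
$$\int I\,d\mu+\frac\tau2\sum_{k>\ell}c_k\Big(1-\int u^kd\mu\Big)^2 \tag{2}$$
over probability measures on $[0,1]$. The fraction of copies $\mu^\tau((0,1))$ is zero for $\tau\le\tau_c$, positive for $\tau>\tau_c$, and continuous in $\tau$.

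## 4 Proofs

### 4.1 Preliminaries

We often use the Gibbs inequality
$$\nu f-KL(\nu\|\nu_0)\le\log\nu_0e^f.$$

**Coordinates.** A coordinate $\mathbf u$ of a uniform point has density proportional to $(1-u^2)^{(d-3)/2}$. For fixed $q\in[0,1)$ and $j$,
$$\mathbb P(\mathbf u\ge q)=e^{-dI(q)+o(d)},\qquad \mathbb E\big[(|\mathbf u|+d^{-1/2})^{2j}e^{d\mathbf u^2/4}\big]\le C_jd^{-j}. \tag{3}$$
The first formula also holds for the length of the projection onto a subspace of fixed dimension. We also have $\mathbb P(|\mathbf u|>\epsilon)\le2e^{-d\epsilon^2/2}$.

**Harmonics** (see [2]). The space $\mathcal Y_k$ of degree $k$ harmonics has dimension $N_k\sim d^k/k!$, and $N_k$ increases with $k$. The projection $\Pi_k$ has kernel $N_kG_k(x\cdot y)$. Laplace's formula reads
$$G_k(u)=\mathbb E\big(u+\mathrm i\sqrt{1-u^2}\,\omega\big)^k,$$
where $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Hence $|G_k|\le1=G_k(1)$, $G_k(u)\to u^k$ uniformly in $u$, and
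$$|G_k(u)|\le C_j(|u|+d^{-1/2})^j\qquad\text{for all }k\ge j. \tag{4}$$

Each $u^k$ is a convex combination of $G_0,\dots,G_k$, and the weight of $G_k$ tends to 1. Therefore $\kappa=\sum_kc_{k,d}G_k$, with $c_{k,d}>0$ and $\sum_k|c_{k,d}-c_k|\to0$. The spaces $\mathcal Y_k$ are orthogonal in $\mathcal H$, and
$$\|f\|^2=\sum_k\frac{N_k}{c_{k,d}}\|\Pi_kf\|_2^2,\qquad \|\Pi_{\ge j}f\|_2\le C_jd^{-j/2}\|f\|. \tag{5}$$

**Coupling with uniform samples.** Talagrand's inequality on the sphere [13] states that
$$W_2^2(\nu,P)\le \frac{2\,KL(\nu\|P)}{d-2}.$$
We can thus take i.i.d. pairs $(x_i,z_i)$ with $z_i\sim P$ and $\mathbb E|x_i-z_i|^2\to0$. By continuity of $\kappa$, also $\mathbb E\|\phi(x_i)-\phi(z_i)\|^2\to0$. Define
$$M=(Q_*^{(n)}-Q_*)\phi,\qquad m_k(x)=\frac{c_{k,d}}n\sum_iG_k(z_i\cdot x)\quad(k\ge1).$$
These are averages of centered i.i.d. elements of $\mathcal H$, so
$$\mathbb E\|M\|^2\le\frac1n,\qquad\mathbb E\|m_k\|^2=\frac{c_{k,d}}n,\qquad\mathbb E\Big\|M-\sum_{k\ge1}m_k\Big\|^2=o\Big(\frac1n\Big). \tag{6}$$
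The variance of $n\|m_k\|^2=\frac{c_{k,d}}n\sum_{i,j}G_k(z_i\cdot z_j)$ is at most $2/N_k$. Hence $n\|m_k\|^2$ and $n\|\Pi_kM\|^2$ tend to $c_k$ in probability.

Let $\mathcal G$ be the event that $|z_i\cdot z_j|\le d^{-1/3}$ for all $i\ne j$. The probability of its complement decays faster than any power of $d$. On $\mathcal G$, Gershgorin's theorem gives, for every index set $S$ and every $x$,
$$\sum_{i\in S}(z_i\cdot x)^2\le\big(1+|S|d^{-1/3}\big)\,|\mathrm{proj}_Sx|^2, \tag{7}$$
where $\mathrm{proj}_S$ projects onto the span of $\{z_i:i\in S\}$.

### 4.2 Proof of Generalization Ability

Put $\bar U_t=U_t-U_*$ and $K(f)=\log Q_*e^f-Q_*f$. Write
$$K_t=K(\bar U_t)=KL(Q_*\|Q_t),\qquad H_t=KL(Q_t\|Q_*).$$
Then $v_t=M-\nabla K(\bar U_t)$ and $\langle\nabla K(\bar U_t),\bar U_t\rangle=K_t+H_t$. Integrating $\frac d{dt}\frac12\|\bar U_t\|^2=\langle M,\bar U_t\rangle-K_t-H_t$ gives
$$\|\bar U_t\|\le R_t:=\|U_*\|+t\|M\|,\qquad\int_0^tH_s\,ds\le\tfrac12R_t^2. \tag{8}$$
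We need three further estimates. Write $\Pi_{1:j}=\Pi_1+\dots+\Pi_j$.

**Exponential moments.** Let $j\geq2$, and let $f$ be $\Pi_jM$ or $\Pi_{\ge j}M$. For $0<\lambda\ll nd$,
$$\mathbb EK(\lambda f)\le\frac{C\lambda^2}{nd^j}. \tag{9}$$
Indeed, $f(x)$ is the centered average of the variables $w(x_i\cdot x)$, where $w$ obeys the bound (4) with exponents $j$ and $2$. By Jensen's inequality and independence,
$$\mathbb EK(\lambda f)\le\sup_x\log\mathbb Ee^{\lambda f(x)}\le\frac{\lambda^2}{2n}\sup_x\mathbb E\big[w(x_1\cdot x)^2e^{\lambda|w(x_1\cdot x)|/n}\big].$$
The last expectation is $O(d^{-j})$ by Cauchy–Schwarz, the bound on $\chi^2(Q_*\|P)$, and (3).

**The test error controls low degrees.** For fixed $j$,
$$\|\Pi_{1:j}\bar U_t\|_2\le C\big(K_t+\sqrt{K_t}+d^{-(j+1)/2}R_t\big). \tag{10}$$
A polynomial $h$ of degree at most $j$ satisfies $\|h\|_4\le C_j\|h\|_2$ by hypercontractivity [12]. By the Paley–Zygmund inequality, the set $A=\{|h|\ge\|h\|_2/2\}$ has $P(A)\ge c$. Since
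$$KL(P\|Q_*)\ge P(A)\log\frac1{Q_*(A)}-\log2,$$
$Q_*(A)$ is also bounded below. Thus $\|h\|_2\le CQ_*|h|$.

Apply this to $h=\Pi_{\le j}f$, where $f=\log(dQ_t/dQ_*)$ differs from $\bar U_t$ by a constant. Pinsker's inequality gives
$$Q_*|f|\le K_t+2Q_*(e^f-1)_+\le K_t+\sqrt{2K_t}.$$
Also $Q_*|\Pi_{>j}f|\le C\|\Pi_{>j}\bar U_t\|_2$. Now (5) and (8) prove (10).

**A Lyapunov function.** We adapt the Lyapunov function of [20] to a frame that moves with the high-degree noise. Split $M=M_-+M_+$ with $M_-=\Pi_{1:j}M$. Expanding in an orthonormal basis of harmonics gives, for all $f\in\mathcal H$,
$$|\langle M_-,f\rangle|\le\epsilon_j\|\Pi_{1:j}f\|_2,\qquad\text{where }\ \mathbb E\epsilon_j^2\le Cd^j/n. \tag{11}$$
Let
$$\Psi_s=K_s-\langle M_-,\bar U_s\rangle,\qquad e_s=v_s-M_+,\qquad p_s=(Q_s-Q_*)M_+.$$
Since $M_-\perp M_+$, we have $p_s=-\langle e_s,M_+\rangle$. Therefore
$$\dot\Psi_s=-\|e_s\|^2+p_s,\qquad\frac d{ds}\tfrac12\|\bar U_s-sM_+\|^2=-\Psi_s-H_s+sp_s.$$
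For $t_0\ge0$, the function $(s+t_0)\Psi_s+\frac12\|\bar U_s-sM_+\|^2$ thus has derivative
$$-(s+t_0)\|e_s\|^2+(2s+t_0)p_s-H_s.$$
The Gibbs inequality gives $\lambda p_s-H_s\le K(\lambda M_+)$, and the right side is nondecreasing in $\lambda\ge0$. Integrating,
$$(t+t_0)\Psi_t+t_0\int_0^t\|e_s\|^2ds\le t_0\Psi_0+\tfrac12\|U_*\|^2+t\,K\big((2t+t_0)M_+\big). \tag{12}$$

*Proof of Theorem 3.1.* For part 1, take $j=\ell-1$ and $t_0=0$. By (10)–(12),
$$K_t\le\frac{\|U_*\|^2}{2t}+K(2tM_+)+C\epsilon_{\ell-1}\big(K_t+\sqrt{K_t}+d^{-\ell/2}R_t\big).$$
Since $\epsilon_{\ell-1}=o_{\mathbb P}(1)$, with probability tending to one
$$K_t\le C\big(\|U_*\|^2/t+K(2tM_+)+\epsilon_{\ell-1}^2+d^{-\ell}R_t^2\big).$$
The claim follows from (6), (9), (11) and $t\le d^\ell$.

For part 2, note that $R_s=O_{\mathbb P}(s/\sqrt n)$ when $s\ge n$. In particular $d^{-(\ell+2)/2}R_t=o_{\mathbb P}(1)$. By (10), it suffices to show that $\|\Pi_{1:\ell+1}\bar U_t\|_2\to\infty$ in probability.

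We claim that if $k\in\{\ell,\ell+1\}$ and $n\le s\ll\min(d^k,nd)$, then with probability tending to one
$$\|\Pi_kU_s\|\ge cs/\sqrt n. \tag{13}$$
Take $f=\Pi_kM$ and $s\ll\lambda\ll\min(d^k,nd)$. The Gibbs inequality, (8) and (9) give
$$\langle U_s,f\rangle=s\|f\|^2-\int_0^s(Q_r-Q_*)f\,dr\ge s\|f\|^2-\frac{R_s^2/2+sK(\lambda f)}\lambda=\frac sn\big(c_k-o_{\mathbb P}(1)\big).$$
This proves (13). For $k=\ell+1$, the bound also holds when $s/(nd)\to\tau>0$. That follows from (20) below, whose proof does not use this subsection.

By passing to subsequences, we may assume that $t/(nd)$ converges, and that $t/\sqrt{nd^{\ell+1}}$ either diverges or stays bounded.

If it diverges, then (5), (13) and $\|U_*\|\ll t/\sqrt n$ give $\|\Pi_{\ell+1}\bar U_t\|_2\ge ct/\sqrt{nd^{\ell+1}}$ with probability tending to one. This is enough.

If it stays bounded, then $t\ll nd$. Use (12) with $j=\ell$ and $t_0=t$. Here $\Psi_0=KL(Q_*\|P)+\langle M_-,U_*\rangle=O_{\mathbb P}(1)$, and $K(3tM_+)=O_{\mathbb P}(1)$ by (9). Hence
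$$2\epsilon_\ell\|\Pi_{1:\ell}\bar U_t\|_2\ge-2\Psi_t\ge\int_0^t\|e_r\|^2dr-O_{\mathbb P}(1).$$
Choose $s\le t$ with $T\ll s\ll d^\ell$. Since $\Pi_\ell e_r=\Pi_\ell\dot U_r$, the integral is at least $\|\Pi_\ell U_s\|^2/s$. By (13), this exceeds $cs/n$ with probability tending to one. As $\epsilon_\ell=O_{\mathbb P}(T/n)$ and $s\gg T\gg n$, the norm diverges. ∎

### 4.3 Proof of Moment Matching

The idea is to write each sample as a function of Gaussian noise, and to feed a small combination of these noises into a fresh sample. Linearizing in an auxiliary Gaussian is in the spirit of the Maurey–Pisier argument [15].

*Proof of Lemma 3.4.* Let
$$\Theta(y,\zeta)=\frac{\sqrt d\,y+\zeta}{|\sqrt d\,y+\zeta|}.$$
If $y\sim P$ and $\zeta\sim N(0,I_d)$ are independent, then $\Theta(y,\zeta)\sim P$. So we may assume that $z_i=\Theta(y_i,\zeta_i)$ for independent such pairs. Expand in Hermite polynomials of $\zeta$:
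$$h(\Theta(y,\zeta))=h_0(y)+h_1(y)\cdot\zeta+h_2(y,\zeta),$$
where $h_2$ collects all orders from two on.

**Step 1: the linear term.** Define
$$T_jh(z)=\mathbb E\big[\zeta\cdot\Pi_jh_1(y)\ \big|\ \Theta(y,\zeta)=z\big].$$
For two functions $h,h'$ we have $P[h'\,T_jh]=P[h_1'\cdot\Pi_jh_1]$. So $T_j$ is symmetric and commutes with rotations. It therefore acts on $\mathcal Y_k$ as the scalar $\gamma_{jk}=\|\Pi_jh_1\|_2^2\in[0,1]$, where $h\in\mathcal Y_k$ and $\|h\|_2=1$. Clearly $\gamma_{j0}=0$.

For $k\geq1$, regard this $h$ as a homogeneous harmonic polynomial. By the Funk–Hecke formula,
$$\mathbb E\,h\Big(\frac{w+\zeta}{|w+\zeta|}\Big)=\lambda(|w|)\,h\Big(\frac w{|w|}\Big),\qquad\lambda(\sqrt d)=\mathbb E\,G_k\big(y\cdot\Theta(y,\zeta)\big)\to2^{-k/2}.$$
The gradient of this function at $w=\sqrt d\,y$ is $h_1(y)$. Thus
$$h_1(y)=\lambda'(\sqrt d)\,h(y)y+\frac{\lambda(\sqrt d)}{\sqrt d}\big(\nabla h(y)-kh(y)y\big).$$
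The two terms are orthogonal and $\|h_1\|_2\le1$, so $|\lambda'(\sqrt d)|\le1$.

The components of $\nabla h$ lie in $\mathcal Y_{k-1}$, and $\|\nabla h\|_2^2=k(2k+d-2)$. The components of $h(y)y-\nabla h(y)/(2k+d-2)$ lie in $\mathcal Y_{k+1}$. It follows that
$$\gamma_{jk}=0\quad(j<k-1),\qquad\gamma_{k-1,k}\to k2^{-k}.$$
The system $\sum_{j=0}^{\ell-1}\alpha_j\gamma_{jk}=\beta_k$, $1\le k\le\ell$, is therefore triangular and has a bounded solution. With $\Gamma=\sum_{j<\ell}\alpha_j\Pi_j$, we obtain for every $h\in L^2(P)$
$$\mathbb E\big[\zeta_i\cdot\Gamma h_1(y_i)\ \big|\ z_i\big]=\sum_{k=1}^\ell\beta_k\Pi_kh(z_i). \tag{14}$$

**Step 2: the measure.** Let $N=\sum_{j<\ell}N_j=O(d^{\ell-1})$. Let $\mathcal E$ be the event that $\frac1n\sum_if(y_i)^2\le2\|f\|_2^2$ for all polynomials $f$ of degree below $\ell$. In an orthonormal basis, this quadratic form is a sum of independent positive semidefinite $N\times N$ matrices of norm $N/n$, and its mean is the identity. The matrix Chernoff bound [16, Theorem 1.1] gives
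$$\mathbb P(\mathcal E^c)\le N(e/4)^{n/N},$$
which decays faster than any power of $d$.

Write $\Gamma(y,y')$ for the kernel of $\Gamma$, so that $\|\Gamma(\cdot,y)\|_2^2\le CN$. Set
$$w_i(y)=\frac{1_{\mathcal E}}n\Gamma(y_i,y),\qquad r(y,y')=\sum_iw_i(y)w_i(y').$$
For every $y$,
$$r(y,y)\le CN/n,\qquad\|r(y,\cdot)\|_2^2\le CN/n^2. \tag{15}$$
The first bound is immediate from the definition of $\mathcal E$. The second follows because, for any $f\in L^2(P)$,
$$P[r(y,\cdot)f]=\frac{1_{\mathcal E}}{n^2}\sum_i\Gamma(y_i,y)\,\Gamma f(y_i)\le\frac2n\|\Gamma(\cdot,y)\|_2\|\Gamma f\|_2 .$$

Take a fresh pair $(y,\zeta)$ and put
$$\xi=\sum_iw_i(y)\zeta_i+\sqrt{1-r(y,y)}\,\zeta.$$
Let $\pi_0$ be the law of $\Theta(y,\xi)$ given $(y_i,\zeta_i)_{i\le n}$.

Given only $y,y_1,\dots,y_n$, the vector $\xi$ is standard Gaussian. Hence $\mathbb E\pi_0=P$. Data processing and the formula for the KL divergence between Gaussians give
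$$\mathbb E\,KL(\pi_0\|P)\le-\tfrac d2\,\mathbb E\log\big(1-r(y,y)\big)\le CdN/n.$$

**Step 3: the error.** The Hermite expansion gives
$$\pi_0h=Ph+\frac{1_{\mathcal E}}n\sum_i\zeta_i\cdot\Gamma h_1(y_i)+R,\qquad R=\mathbb E\big[h_2(y,\xi)\ \big|\ (y_i,\zeta_i)_{i\le n}\big].$$
Build $(y',\xi')$ from a second fresh pair. Given $y,y'$ and the $y_i$, the vectors $\xi,\xi'$ are jointly Gaussian with cross-covariance $r(y,y')I_d$. In their inner product, Hermite components of order $m$ acquire the factor $r(y,y')^m$. Put $a(y)^2=\mathbb E_\zeta h_2(y,\zeta)^2$. By symmetry and (15),
$$\mathbb ER^2=\mathbb E[h_2(y,\xi)h_2(y',\xi')]\le\mathbb E[r(y,y')^2a(y)a(y')]\le\mathbb E[r(y,y')^2a(y)^2]\le\frac{CN}{n^2}\|h\|_2^2.$$
Removing $1_{\mathcal E}$ from the linear term costs at most $C\,\mathbb P(\mathcal E^c)N\|h\|_2^2/n$ in mean square, which is negligible.

Finally let $\pi=\mathbb E[\pi_0\mid z_1,\dots,z_n]$. All three claims follow from (14) and Jensen's inequality. ∎

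### 4.4 Estimating the Loss

We bound $L$ from below by affine functions, and show that the bounds are attained at explicit potentials. Certifying a trajectory by such a duality gap follows the idea of the Brezis–Ekeland principle [6].

Let $\mu$ be a probability measure with compact support in $[0,1)$ and moments $\mu_k$. Define
$$F_\mu=\sum_{k>\ell}(1-\mu_k)m_k,\qquad\Delta_\mu(U)=L(U)+\langle F_\mu,U\rangle+d\cdot\mu I.$$
We write $F_q$ when $\mu=\delta_q$.

**Lemma 4.1.** If $U\in\mathcal H$ is random and $\mathbb E\|U\|^2=O(nd^2)$, then $\mathbb E\Delta_\mu(U)\ge-o(d)$.

*Proof.* Let $\nu_z$ be the mixture, over $q\sim\mu$, of $P$ conditioned on the cap $\{x:z\cdot x\ge q\}$. By (3) and convexity,
$$KL(\nu_z\|P)\le d\cdot\mu I+o(d).$$
By Funk–Hecke, $\nu_zh=\sum_k\theta_k\Pi_kh(z)$ with $|\theta_k|\le1$. By (3), each cap concentrates at its boundary, so $\theta_k\to\mu_k$.

Fix $\eta\in(0,1)$. Take $\pi$ from Lemma 3.4 with $\beta_k=(1-(1-\eta)\theta_k)/\eta$, and set
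$$\nu'=\frac{1-\eta}n\sum_i\nu_{z_i}+\eta\pi.$$
Then $\mathbb E\nu'=P$ and $\mathbb E\,KL(\nu'\|P)\le d\cdot\mu I+o(d)$. Moreover,
$$(\nu'-P)h=\frac1n\sum_i\Big(\sum_{k=1}^\ell\Pi_kh+(1-\eta)\sum_{k>\ell}\theta_k\Pi_kh\Big)(z_i)+\text{error},$$
where the error has mean square $o(1/n)\|h\|_2^2$, uniformly in $h$. In particular $\mathbb E|(\nu'-P)h|^2\le2\|h\|_2^2/n$ for large $d$. Summing over coordinates extends both statements to $\mathcal H$-valued $h$.

Let $\nu$ be the image of $\nu'$ under the Markov kernel that gives the law of $x_1$ conditional on $z_1$. Then $\mathbb E\nu=Q_*$. By data processing,
$$\mathbb E\,KL(\nu\|P)=\mathbb E\,KL(\nu\|Q_*)+KL(Q_*\|P)\le d\cdot\mu I+o(d).$$
Also $(\nu-Q_*)\phi=(\nu'-P)\bar\phi$, where $\bar\phi(z)=\mathbb E[\phi(x_1)\mid z_1=z]$ satisfies $P\|\bar\phi-\phi\|^2\to0$. Together with (6), this shows that $(Q_*^{(n)}-\nu)\phi$ equals $\sum_{k>\ell}(1-(1-\eta)\theta_k)m_k$ up to a mean square error $o(1/n)$. Hence
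$$\limsup\ n\,\mathbb E\big\|(Q_*^{(n)}-\nu)\phi-F_\mu\big\|^2\le\eta^2.$$
The Gibbs inequality gives
$$L(U)\ge-\langle(Q_*^{(n)}-\nu)\phi,U\rangle-KL(\nu\|P).$$
By Cauchy–Schwarz, $\mathbb E\Delta_\mu(U)\ge-C\eta d-o(d)$ with $C$ independent of $\eta$. Let $\eta\to0$. ∎

For the rest of this subsection, fix numbers $0<b_k\le\tau$ for $k>\ell$, and put
$$g(u)=\sum_{k>\ell}c_kb_ku^k,\qquad\widetilde U=nd\sum_{k>\ell}b_km_k.$$
Let $\Phi\geq 0$ be the maximum of $g-I$ on $[0,1)$, and let $\mathcal A$ be the compact set of maximizers. Call $x$ *$\delta$-good* if there are an index $j$ and $q\in\mathcal A$ such that
$$|z_j\cdot x-q|\le\delta,\qquad|z_i\cdot x|\le\delta\quad\text{for all }i\ne j.$$
Let $B_\delta$ be the set of points that are not $\delta$-good.

**Lemma 4.2.** For every $\delta>0$ there is $\gamma>0$ such that
$$\mathbb E\log Pe^{\widetilde U+\gamma d1_{B_\delta}}\le d\Phi+o(d).$$

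*Proof.* **Step 1: mixing several samples is not favorable.** Let $a\in\mathbb R^n$ with $r=|a|\le1$, and let $s=\max(0,\max_ia_i)$. For every $k>\ell$ we have $\sum_ia_i^k\le r^k$. For odd $k$ we even have
$$\sum_ia_i^k\le s^{k-2}r^2\le r^k-(r-s)^k.$$
Fixing one odd $k>\ell$, we get $\sum_ig(a_i)\le g(r)-c_kb_k(r-s)^k$.

For the coordinate vectors $\mathbf e_j$ we have $\min_j|a-r\mathbf e_j|^2\le4(r-s)$. Also $g(r)-I(r)$ is close to $\Phi$ only if $r$ is close to $\mathcal A$. So there is $\gamma\in(0,1]$, depending only on $g$ and $\delta$, such that
$$\sum_ig(a_i)+\gamma\,1\Big\{\min_{j,\ q\in\mathcal A}|a-q\mathbf e_j|>\delta/4\Big\}\le\Phi+\min\big(I(|a|),\tau+1\big). \tag{16}$$

**Step 2: small overlaps.** Write $u_i=z_i\cdot x$ and $g_d=\sum_{k>\ell}c_{k,d}b_kG_k$. Then $\widetilde U(x)=d\sum_ig_d(u_i)$, and $g_d\to g$ uniformly on $[-1,1]$.

Fix $\lambda>1$. By (4) and $\ell+1\ge3$, we can choose $\epsilon\in(0,\delta/2]$ such that
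$$X=\lambda d\,g_d(\mathbf u)1_{|\mathbf u|\le\epsilon}$$
satisfies $|X|\le d\mathbf u^2/4+1$ for large $d$. Since $\mathbb Eg_d(\mathbf u)=0$, the mean of $X$ is exponentially small. By (3) and (4),
$$\mathbb Ee^X\le1+\mathbb EX+\mathbb E[X^2e^{|X|}]\le1+Cd^{1-\ell}.$$
Thus $R(x)=\sum_ig_d(u_i)1_{|u_i|\le\epsilon}$ satisfies
$$\mathbb E\,Pe^{\lambda dR}\le e^{Cnd^{1-\ell}}=e^{o(d)}.$$

**Step 3: large overlaps.** Work on $\mathcal G$. By (7), for large $d$ at most $m=\lceil2/\epsilon^2\rceil$ indices have $|u_i|>\epsilon$. Put
$$a_i(x)=\frac{u_i1_{|u_i|>\epsilon}}{\sqrt{1+md^{-1/3}}},\qquad\Xi(x)=\min\big(I(|a(x)|),\tau+1\big).$$
By (7), $|a(x)|$ is at most the length of the projection of $x$ onto the span of at most $m$ of the $z_i$. A union bound over these spans, together with (3), gives $P(\Xi\ge s)\le e^{-ds+o(d)}$ for each fixed $s\ge0$. Partitioning $[0,\tau+1]$ into short intervals, we obtain for each $p>1$
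$$\log Pe^{pd\Xi}\le(p-1)(\tau+1)d+o(d).$$

For large $d$ we have $\max_i|u_i-a_i|\le\delta/2$. So the indicator in (16) equals 1 whenever $x\in B_\delta$. Uniformly in $x$, therefore,
$$\widetilde U+\gamma d1_{B_\delta}\le d\big(\Phi+\Xi+R+o(1)\big).$$
Hölder's inequality with exponents $p=\lambda/(\lambda-1)$ and $\lambda$ yields
$$\log Pe^{\widetilde U+\gamma d1_{B_\delta}}\le d\Phi+\frac{(\tau+1)d}\lambda+\frac1\lambda\log\big(1+Pe^{\lambda dR}\big)+o(d).$$
The last logarithm has expectation $o(d)$ by Step 2 and Jensen's inequality. The event $\mathcal G^c$ is negligible because $|\widetilde U|\le\tau nd$. Since $\gamma$ does not depend on $\lambda$, we may let $\lambda\to\infty$. ∎

Suppose now that $\mu$ is supported on $\mathcal A$, so that $\mu g-\mu I=\Phi$. Since $\mathbb E\widetilde U=0$, (6) gives
$$\mathbb E\,Q_*^{(n)}\widetilde U=\mathbb E\langle M,\widetilde U\rangle=d\,g(1)+o(d),\qquad\mathbb E\langle F_\mu,\widetilde U\rangle=d\big(g(1)-\mu g\big)+o(d). \tag{17}$$
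Convexity of $L$ gives the first inequality below, for any $U$ with $v=-\nabla L(U)$. Lemma 4.2 and (17) give the second:
$$\langle v-F_\mu,U-\widetilde U\rangle\le\Delta_\mu(\widetilde U)-\Delta_\mu(U),\qquad\mathbb E\Delta_\mu(\widetilde U)\le o(d). \tag{18}$$

Closeness to $\widetilde U$ at scale $d\sqrt n$ in $\mathcal H$ does not control a potential pointwise at scale $d$. The next lemma recovers the distribution by using the gradient as well. Let $J(x)$ be an index that maximizes $z_j\cdot x$.

**Lemma 4.3.** Let $\mu$ be supported on $\mathcal A$. Let $U$ be random and $v=-\nabla L(U)$. Assume that $\mathbb E\|U-\widetilde U\|^2=o(nd^2)$ and $\mathbb E\|v\|^2=O(1/n)$.

1. We have $\mathbb EL(U)=d(\Phi-g(1))+o(d)$ and $\mathbb E\,KL(Q_*\|Q_U)=d\Phi+o(d)$.

2. Assume also that $\mathbb E\|v-F_\mu\|^2=o(1/n)$. Then $\mathbb E\,KL(Q_U\|P)=d\cdot\mu I+o(d)$, and $\mathbb E\,Q_U(B_\delta)\to0$ for every $\delta>0$. Moreover, for every fixed $k\ge6\ell$ and any random $s_1,\dots,s_n\in[-1,1]$,
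$$\mathbb E\,\Big|\int s_{J(x)}\,(z_{J(x)}\cdot x)^k\,dQ_U(x)-\frac{\mu_k}n\sum_js_j\Big|\to0. \tag{19}$$

*Proof.* The inner product in (18) has expectation $o(d)$. With Lemma 4.1, this gives $\mathbb E\Delta_\mu(U)=o(d)$. The formula for $\mathbb EL(U)$ now follows from (17). So does the formula for the test error, because
$$KL(Q_*\|Q_U)=KL(Q_*\|P)+L(U)+\langle M,U\rangle.$$

For part 2, use the identities
$$KL(Q_U\|P)=-L(U)-\langle v,U\rangle,\qquad Q_U\widetilde U=Q_*^{(n)}\widetilde U-\langle v,\widetilde U\rangle.$$
By (17) and part 1, their expectations are $d\cdot\mu I+o(d)$ and $d\cdot\mu g+o(d)$. The Gibbs inequality and Lemma 4.2 then give
$$\gamma\,\mathbb E\,Q_U(B_\delta)\le\Phi+\mu I-\mu g+o(1)=o(1).$$

For (19), work on $\mathcal G$ and test against $f(x)=\sum_is_iG_k(z_i\cdot x)$. By (4), $f(z_j)=s_j+o(1)$ uniformly in $j$. Hence
$$\|f\|^2=c_{k,d}^{-1}\sum_js_jf(z_j)\le Cn.$$

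Fix $x$ and let $u_i=z_i\cdot x$. The indices with $u_i^2\le2d^{-1/3}$ contribute at most $Cnd^{-k/6}=o(1)$ to $\sum_i|G_k(u_i)|$. By (7), there are fewer than $d^{1/3}$ other indices, and their $u_i^2$ sum to at most 2. So for each $\delta\in(0,1]$, uniformly in $x$,
$$\sum_{i:\,|u_i|\le\delta}|G_k(u_i)|\le C\delta+o(1).$$
This has three consequences:

- $|f|\le C$ everywhere;
- $f(x)=s_{J(x)}(z_{J(x)}\cdot x)^k+O(\delta)+o(1)$ at every $\delta$-good point;
- $f(x_j)=s_j+O(\delta)+o(1)$ whenever $|x_j-z_j|\le\delta/2$.

Put $\bar s=\frac1n\sum_js_j$. Since $\delta$ is arbitrary, the following hold up to errors that vanish in $L^1$: the integral in (19) equals $Q_Uf$; we have $Q_*^{(n)}f=\bar s$; and
$$\langle v,f\rangle=\langle F_\mu,f\rangle=\frac{1-\mu_k}{n}\sum_jf(z_j)=(1-\mu_k)\bar s.$$
The identity $Q_Uf=Q_*^{(n)}f-\langle v,f\rangle$ completes the proof. ∎

### 4.5 Proof of Memorization

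Set $b_k(\tau)=\int_0^\tau(1-q(s)^k)\,ds$, so that $g_\tau(u)=\sum_{k>\ell}c_kb_k(\tau)u^k$.

*Proof of Proposition 3.2.* For $\tau<\tau'$, the function $g_{\tau'}-g_\tau$ is strictly increasing on $[0,1]$. So every maximizer at time $\tau$ is at most every maximizer at time $\tau'$. Hence any solution is nondecreasing, and at its continuity points the maximizer in (1) is unique. Every maximizer also satisfies $I(u)\le g_\tau(u)\le\tau$.

For existence, construct step functions $q^h$ recursively. On $[jh,(j+1)h)$, let $q^h$ equal a maximizer of $g^h_{jh}-I$, where $g^h$ is built from the earlier values of $q^h$. By the same argument, $q^h$ is nondecreasing and $I(q^h(\tau))\le\tau$. Helly's theorem gives a pointwise limit $q$ along a sequence $h\to0$. The functions $g^h_{\lfloor\tau/h\rfloor h}$ converge uniformly to $g_\tau$, so $q$ solves (1).

For two solutions $q$ and $\tilde q$, optimality gives, for almost every $\tau$,
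$$\frac d{d\tau}\,\frac12\sum_{k>\ell}c_k(b_k-\tilde b_k)^2=(g_\tau-\tilde g_\tau)(\tilde q(\tau))-(g_\tau-\tilde g_\tau)(q(\tau))\le0.$$
Thus $b=\tilde b$, and the two monotone functions agree almost everywhere. This proves uniqueness.

For $\tau<\tau_c$ we have $g_\tau\le\tau\kappa_><I$ on $(0,1)$, so $q(\tau)=\Phi(\tau)=0$. Consequently $g_{\tau_c}=\tau_c\kappa_>$, and the largest maximizer at time $\tau_c$ is $q_c$. This gives $q(\tau)\ge q_c$ and $\Phi(\tau)>0$ for $\tau>\tau_c$. The limit $q(\tau_c+)$ is itself a maximizer at time $\tau_c$, so it equals $q_c$.

Finally, suppose that $q\le\bar q<1$ at all times, and take $u\in(\bar q,1)$ and $k>\ell$. Then
$$I(u)\ge g_\tau(u)-g_\tau(q(\tau))\ge\tau c_k(1-\bar q^k)(u^k-\bar q^k),$$
which fails for large $\tau$. ∎

*Proof of Theorem 3.3.*

**Step 1: a priori bounds.** Convexity and the Gibbs inequality give
$$\frac d{dt}\tfrac12\|U_t\|^2\le-L(U_t)\le KL(Q_*\|P)+\|M\|\,\|U_t\|.$$
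Hence $\sup_{s\le t}\|U_s\|^2\le4t\,KL(Q_*\|P)+4t^2\|M\|^2$. Also
$$t\|v_t\|^2\le\int_0^t\|v_s\|^2ds=-L(U_t).$$
Uniformly over $s>0$ in a bounded interval, we obtain
$$\mathbb E\|U_{snd}\|^2\le Cnd^2,\qquad\mathbb E\|v_{snd}\|^2\le\frac C{sn}.$$

**Step 2: the trajectory.** Define
$$\widetilde U_s=nd\sum_{k>\ell}b_k(s)m_k=nd\int_0^sF_{q(r)}\,dr,\qquad D_s=U_{snd}-\widetilde U_s.$$
Then
$$\frac{\mathbb E\|D_\tau\|^2}{2nd^2}=\int_0^\tau\frac1d\,\mathbb E\big\langle v_{snd}-F_{q(s)},\,D_s\big\rangle\,ds.$$
By Step 1, the integrand is at most $Cs^{-1/2}$. Equation (1) says exactly that (18) applies with $g=g_s$ and $\mu=\delta_{q(s)}$. By (18) and Lemma 4.1, the limit superior of the integrand is nonpositive for each $s>0$. Fatou's lemma gives $\mathbb E\|D_\tau\|^2=o(nd^2)$.

The bound on $v_t$ allows us to shift time by $o(nd)$. Thus, whenever $t/(nd)\to\tau>0$,
$$\mathbb E\|U_t-\widetilde U_\tau\|^2=o(nd^2). \tag{20}$$
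Part 1 of Lemma 4.3 now proves the formula for the test error when $\tau>0$. It also gives
$$-\frac1d\,\mathbb EL(U_t)\to\Lambda(\tau):=g_\tau(1)-\Phi(\tau). \tag{21}$$

**Step 3: the velocity.** Let $\tau>0$ be a continuity point, and write $q=q(\tau)$. The difference $\Phi(\tau')-\Phi(\tau)$ lies between the values of $g_{\tau'}-g_\tau$ at $q(\tau)$ and at $q(\tau')$. Hence $\Phi'(\tau)=\kappa_>(q)-\kappa_>(q^2)$, and
$$\Lambda'(\tau)=\sum_{k>\ell}c_k(1-q^k)^2=\lim n\,\mathbb E\|F_q\|^2.$$
Let $t_\pm=(\tau\pm h)nd$ for a small $h>0$. Monotonicity of $\|v_t\|$ and convexity of $L$ give
$$(t-t_-)\|v_t\|^2\le L(U_{t_-})-L(U_t),\qquad\langle v_t,U_{t_+}-U_t\rangle\ge L(U_t)-L(U_{t_+}).$$
By (20) and (6),
$$\limsup\ n\,\mathbb E\Big\|\frac{U_{t_+}-U_t}{hnd}-F_q\Big\|^2\le\sum_{k>\ell}c_k\big(q(\tau+h)^k-q^k\big)^2.$$
Apply (21), and let first $d\to\infty$ and then $h\to0$. We obtain
$$\limsup\ n\,\mathbb E\|v_t\|^2\le\Lambda'(\tau)\le\liminf\ n\,\mathbb E\langle v_t,F_q\rangle.$$
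Expanding the square gives $\mathbb E\|v_t-F_q\|^2=o(1/n)$. So part 2 of Lemma 4.3 applies, with $\mathcal A=\{q\}$ and $\mu=\delta_q$.

**Step 4: before the transition.** If $0<\tau<\tau_c$, then $q=0$, and Lemma 4.3 gives $\mathbb E\,KL(Q_t\|P)=o(d)$.

For $\tau=0$, note that $|\langle v_t,U_t\rangle|\le\|v_t\|\int_0^t\|v_s\|ds\le-L(U_t)$. Hence $KL(Q_t\|P)\le-2L(U_t)$. This has expectation $o(d)$, by monotonicity of the loss, (21) and $\Lambda(0+)=0$. The test error is at most $KL(Q_*\|P)+\langle M,U_t\rangle$, which has expectation $o(d)$ by Step 1.

In both cases Talagrand's inequality gives $W_2(Q_t,P)\to0$ in probability, and $P=Q^{[0]}$.

**Step 5: after the transition.** Now $q>0$. For $Y\sim Q_t$, put $J=J(Y)$ and write
$$Y=u\,z_J+\sqrt{1-u^2}\,\omega,\qquad\omega\perp z_J,\quad|\omega|=1.$$
Since $\mathbb E\,Q_t(B_\delta)\to0$ for every $\delta$, we have $u\to q$ in probability.

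Let $p_j=Q_t(J=j)$. Applying (19) with $s_j=\operatorname{sign}(p_j-1/n)$ gives
$$\mathbb E\sum_j\big|p_j-\tfrac1n\big|\to0.$$

It remains to show that $\omega$ is nearly uniform. Let $Q^j$ be $Q_t$ conditioned on $J=j$. Then
$$\sum_jp_jKL(Q^j\|P)\le KL(Q_t\|P)+\log n,$$
and the right side has expectation $dI(q)+o(d)$.

Under $P$, the coordinates $u$ and $\omega$ relative to $z_j$ are independent, and $\omega$ has the uniform law $P^j$ on the unit sphere of $z_j^\perp$. Let $Q^j_\omega$ be the law of $\omega$ under $Q^j$. Relative entropy with respect to a product measure dominates the sum of the marginal relative entropies. So for $0<\delta<q$,
$$KL(Q^j\|P)\ge Q^j(u\ge q-\delta)\log\frac1{\mathbb P(\mathbf u\ge q-\delta)}-\log2+KL(Q^j_\omega\|P^j).$$
Average over $j$, use (3), and let $\delta\to0$. This gives
$$\mathbb E\sum_jp_jKL(Q^j_\omega\|P^j)=o(d).$$
Talagrand's inequality in dimension $d-1$ yields $\mathbb E\sum_jp_jW_2^2(Q^j_\omega,P^j)\to0$. Also $W_2(P^j,P)=O(d^{-1/2})$.

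We can therefore replace, in this order and at vanishing $W_2$ cost, $u$ by $q$, then $\omega$ by an independent uniform point, then $J$ by a uniform index, and finally $z_J$ by $x_J$. This proves $W_2(Q_t,Q^{[q]})\to0$.

**Step 6: the nearest sample.** The function $x\mapsto\max_ix_i\cdot x$ is 1-Lipschitz. So it suffices to evaluate it at $qz_J+\sqrt{1-q^2}\,\xi$, with $J$ and $\xi$ uniform and independent of the samples. The uniform points $z_J$ and $\xi$ are independent of the $x_i$ with $i\ne J$. By a union bound, all their inner products with these points are uniformly $o_{\mathbb P}(1)$. Finally $x_J\cdot z_J\to1$ and $x_J\cdot\xi\to0$ in probability. So the maximum tends to $q$. ∎

### 4.6 Proof for the Regularized Model

*Proof of Proposition 3.5.* A probability measure on $[-1,1]$ is determined by its moments of all sufficiently high orders. Hence (2) is strictly convex. It is also weakly lower semicontinuous, so it has a unique minimizer $\mu=\mu^\tau$.

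Put $b_k=\tau(1-\mu_k)$. Differentiating (2) in the direction $\delta_u-\mu$ shows that optimality is equivalent to $\mu$ being supported on the maximizers of $g-I$. So Section 4.4 applies, with $\widetilde U=tF_\mu$ and $z_i=x_i$.

Comparison with $U=0$ gives
$$\frac{\|\widehat U\|^2}{2t}\le-L(\widehat U)\le\|M\|\,\|\widehat U\|,$$
so $\mathbb E\|\widehat U\|^2=O(nd^2)$. Since $v=-\nabla L(\widehat U)=\widehat U/t$, Lemma 4.1 and (18) give
$$\frac1t\,\mathbb E\|\widehat U-\widetilde U\|^2=t\,\mathbb E\|v-F_\mu\|^2=\mathbb E\langle v-F_\mu,\widehat U-\widetilde U\rangle\le o(d).$$
All hypotheses of Lemma 4.3 therefore hold. By (19) with $s_j\equiv1$, the $k$-th moment of $\max_ix_i\cdot Y$ tends to $\mu_k$ for every $k\ge6\ell$. This proves convergence in law.

By the optimality condition, $\mu^\tau=\delta_0$ if and only if $\tau\kappa_>\le I$ on $[0,1)$, that is, $\tau\le\tau_c$. Uniqueness and compactness show that $\mu^\tau$ is weakly continuous in $\tau$. Every point $u$ of its support satisfies $I(u)\le\tau\kappa_>(u)$. So the nonzero support points stay away from $0$ and $1$, locally uniformly in $\tau$. Hence $\mu^\tau((0,1))$ is continuous. ∎

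## 5 Discussion

The results suggest three conclusions about this model.

- The test error does not detect the onset of copying. It diverges at time $\sqrt{nd^\ell}$, through many weak contributions from all the samples. Copying needs a single sample to overcome an entropy of order $d$, which takes time of order $nd$.
- Only the tail $\kappa_>$ of the kernel sets the memorization time. Halving the tail while keeping the coefficients $c_1,\dots,c_\ell$ doubles that time.
- Early stopping and ridge regularization are not interchangeable near the threshold. Under gradient flow the wells keep deepening after they begin to attract mass, so they capture all of it. Under a penalty, copies and new points coexist.

Several problems remain open.

- **Critical sample sizes.** When $n\asymp d^\ell$, the small overlaps in Lemma 4.2 contribute at order $d$, and our argument does not apply. We have also not determined the width of the transition window.
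- **Structured targets.** Assumption 2.1 makes the target close to uniform in $W_2$, although it may be nearly singular in total variation. When $KL(Q_*\|P)\asymp d$, we expect $I$ to be replaced by a rate–distortion function of the target.
- **Approximate sampling.** Our results concern the exact distribution $Q_t$ and exact gradients. A Langevin sampler may take much longer to find the wells than to explore the rest of the sphere, which could delay the observed transition.
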